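# A SHORT PROOF OF BOOTSTRAP VALIDITY FOR TESTS OF IRRELEVANT NEURAL NETWORK INPUTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The main theorem of White & Racine (2001) states that their bootstrap statistics for input irrelevance converge in distribution, for almost every sample, to a quadratic form in a normal vector. We give a short, self-contained proof under the same assumptions, whether or not the null hypothesis holds. The proof has one lemma, a uniform law of large numbers obtained by counting draws in finitely many cells. Asymptotic normality follows from that lemma once the argument of the characteristic function is treated as an additional vector of network weights. No central limit theorem for triangular arrays, coupling, or empirical process theory is needed.

## 1. INTRODUCTION

A trained neural network typically responds to all of its inputs, including those that carry no information about the target. Deciding which responses are real is a problem of statistical inference. For example, a network fitted to exchange rates will make some use of past price changes, and one would like to know whether sampling variation accounts for this.

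White & Racine (2001) address such questions with a test based on the squared derivatives of network output with respect to the inputs at issue. Critical values come from retraining the network on resampled data. Their main result, Theorem 2.3, gives the almost sure limiting distribution of the resampled statistics.

Most of the work behind that theorem lies in showing that the resampled weights are asymptotically normal. For this step, White and Racine cite Theorems 1 and 2 of White (1989). Those results concern sampling from a fixed distribution. The bootstrap samples from a distribution that changes with the sample size, as do its optimal weights, so a further argument is required.

Several such arguments are known. The most elementary we know of combines three results: the uniform law of large numbers of Jennrich (1969), a bootstrap version of that law, and the Lindeberg–Feller theorem. Other tools are the coupling of Bickel & Freedman (1981) and the empirical process methods of Giné & Zinn (1990) and Arcones & Giné (1992). Franke & Neumann (2000) study bootstrapped network weights specifically. Gonçalves & White (2004) allow dependent data, and Tran, Ye, Ding & Han (2026) allow general resampling schemes for compactly supported data. The last two papers establish validity in probability.

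Our aim is to replace the three results of the elementary route with one short lemma. Let $s(z,w)$ be the gradient of the loss with respect to the weights, and put

$$
G(z,w,v)=s(z,w)s(z,w)^T\exp\{\iota\,v^Ts(z,w)\},\qquad \iota=\sqrt{-1}. \tag{1}
$$

The exponential has modulus one, so $G$ is dominated whenever $ss^T$ is. Its sample averages therefore converge uniformly in the enlarged parameter $(w,v)$. By the first-order condition for training, the characteristic function of the resampled gradient is an exact expression in these averages, and the normal limit can be read off directly.

Section 2 states the assumptions and results. Section 3 compares the argument with earlier ones and identifies what it borrows. Section 4 concludes. All proofs are in the Mathematical Appendix.

## 2. THE TESTS AND THEIR BOOTSTRAP DISTRIBUTIONS

**2.1. The Network Model and the Null Hypothesis.** We keep the assumptions of White and Racine, with their numbering. The symbol $\nabla$ denotes differentiation in the weights. A function of an observation and a parameter is *dominated* if its norm is bounded, for all parameter values, by a single integrable function of the observation.

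**Assumption A.1:** The vectors $Z_t=(Y_t,X_t^T)^T\in\mathbb R^{1+k}$ are independent with common law $\nu$.

Write $\mu$ for the law of $X_t$. Throughout, $z=(y,x)$ ranges over $\mathcal Z=\mathbb R\times\operatorname{supp}\mu$.

**Assumption A.2:** The weight space $W\subset\mathbb R^p$ is compact. The output $f(x,w)$ is measurable in $x$, and has continuous partial derivatives $f_i=\partial f/\partial x_i$ on an open set containing $\operatorname{supp}\mu$. For $x\in\operatorname{supp}\mu$, both $f(x,\cdot)$ and each $f_i(x,\cdot)$ are twice continuously differentiable on $W$.

**Assumption A.3:** The loss $l(z,w)=\pi(y,f(x,w))$ is dominated, where $\pi$ is measurable in its first argument and twice continuously differentiable in its second.

**Assumption A.4:** The expected loss $\lambda(w)=E\,l(Z_t,w)$ has exactly one minimizer $w^*$ in $W$, and $w^*$ is an interior point.

**Assumption A.5:** With $s=\nabla l$, the functions $s$, $\nabla^2l$ and $ss^T$ are dominated.

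**Assumption A.6:** The matrices $A^*=E\,\nabla^2l(Z_t,w^*)$ and $B^*=E\,s(Z_t,w^*)s(Z_t,w^*)^T$ are finite and nonsingular.

Let $I_0$ index the inputs under test.

**Assumption A.7:** For each $i\in I_0$, the function $\nabla f_i\nabla f_i^T+f_i\nabla^2f_i$ is dominated.

The null hypothesis is that $f_i(x,w^*)=0$ for every $x\in\operatorname{supp}\mu$ and $i\in I_0$.

Let $\hat\nu_n$ be the empirical distribution of $Z_1,\dots,Z_n$, and let $\hat\nu_n^*$ be that of $n$ independent draws from $\hat\nu_n$. We use $P^*$ and $E^*$ for probability and expectation given the data. For a probability measure $Q$, write $Qg(\theta)=\int g(z,\theta)\,dQ(z)$. The trained weights $\hat w_n$ and the resampled weights $\hat w_n^*$ minimize $\hat\nu_nl$ and $\hat\nu_n^*l$ over $W$, with ties broken in any measurable way.

Let $K$ be a compact subset of a Euclidean space, and let $\|\cdot\|$ be the supremum norm over $K$. Call $g:\mathcal Z\times K\to\mathbb R^d$ *regular* if it is measurable in $z$, continuous in $\theta\in K$, and dominated. Real and complex matrices count as real vectors here. If $g$ is regular, then $\nu g$ is continuous by dominated convergence. Our only lemma treats the sample and the resample together.

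**Lemma 2.1:** *If Assumption A.1 holds and $g$ is regular, then with probability 1*

$$
\|\hat\nu_ng-\nu g\|\le E^*\|\hat\nu_n^*g-\nu g\|\to0. \qquad\square
$$

**2.2. The Test Using Partial Derivatives.** Put $m(z,w)=\sum_{i\in I_0}f_i(x,w)^2$. The test statistic is $n\,\hat\nu_nm(\hat w_n)$. Both bootstrap statistics have the form

$$
\mathcal B_n(Q)=n\big[Qm(\hat w_n^*)-Qm(\hat w_n)-Q\nabla m(\hat w_n)^T(\hat w_n^*-\hat w_n)\big]. \tag{2}
$$

In the notation of White and Racine, $\hat{\mathcal B}_n^*=\mathcal B_n(\hat\nu_n^*)$ and $\bar{\mathcal B}_n^*=\mathcal B_n(\hat\nu_n)$. Set

$$
C^*=A^{*-1}B^*A^{*-1},\qquad M^*=\tfrac12\,\nu\nabla^2m(w^*).
$$

The limiting distribution $N_2(0,C^*;M^*)$ is the law of $\xi^TM^*\xi$ for $\xi\sim N(0,C^*)$.

Fix a closed ball $U$ of positive radius, centered at $w^*$ and contained in the interior of $W$. We use only the following properties of the pair $(l,m)$.

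- **(P1)** $l$ is regular on $W$, and the interior point $w^*$ is the only minimizer of $\nu l$.
- **(P2)** $l$ and $m$ are measurable in $z$ and twice continuously differentiable on the interior of $W$, and $\nabla^2l$, $\nabla^2m$ and $ss^T$ are regular on $U$.
- **(P3)** $A^*$ is nonsingular.

These follow from Assumptions A.2–A.7. Smoothness comes from the chain rule, and A.7 dominates

$$
\tfrac12\nabla^2m=\sum_{i\in I_0}(\nabla f_i\nabla f_i^T+f_i\nabla^2f_i).
$$

The function $\pi$ is jointly measurable, being measurable in one argument and continuous in the other. Derivatives in $w$ are measurable in $z$ as limits of difference quotients.

The next result is Theorem 2.3 of White & Racine (2001).

**Theorem 2.2:** *Let Assumptions A.1–A.7 hold or, more generally, let A.1 hold and let $(l,m)$ be any pair satisfying (P1)–(P3). Then for almost every data sequence, under $P^*$,*

$$
\hat{\mathcal B}_n^*\xrightarrow{d}N_2(0,C^*;M^*)\quad\text{and}\quad\bar{\mathcal B}_n^*\xrightarrow{d}N_2(0,C^*;M^*).\qquad\square
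$$

The null hypothesis is not assumed, and $M^*$ may be indefinite. Under the null, $m(z,w^*)$ and $\nabla m(z,w^*)$ vanish for all $z$. The same proof then shows that the test statistic has the limit that the bootstrap reproduces.

**Corollary 2.3:** *Under the conditions of Theorem 2.2, if $m(z,w^*)=0$ and $\nabla m(z,w^*)=0$ for all $z\in\mathcal Z$, then $n\,\hat\nu_nm(\hat w_n)\xrightarrow{d}N_2(0,C^*;M^*)$.* $\square$

**2.3. The Test Using Two Networks.** White and Racine also compare separately trained networks $f^{(1)}$ and $f^{(2)}$, with losses $l_1,l_2$ and weight spaces $W_1,W_2$. Training them separately is the same as minimizing the sum of their losses. We therefore put $w=(w_1,w_2)\in W_1\times W_2$ and

$$
l(z,w)=l_1(z,w_1)+l_2(z,w_2),\qquad m(z,w)=\big(f^{(1)}(x,w_1)-f^{(2)}(x,w_2)\big)^2. \tag{3}
$$

Their Theorem 2.6 is then a special case of the result above.

**Corollary 2.4:** *Let A.1 hold, and let each network satisfy A.2–A.6, omitting the conditions on derivatives in $x$. If $\nabla^2m$ is dominated, then Theorem 2.2 and Corollary 2.3 apply to the pair (3).* $\square$

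Domination of $\nabla^2m$ is their Assumption B.2. We read the last block of that assumption with the minus sign that appears in their formula for $M_2^*$.

## 3. RELATION TO EARLIER PROOFS

Table 1 compares our proof with the elementary route described in the Introduction, when both are written out in full.

TABLE 1. Probabilistic ingredients of the two proofs.

| Task | Usual elementary route | Present proof |
|---|---|---|
| Uniform convergence in the sample | Moduli of continuity and a finite cover of the weight space | Lemma 2.1 |
| Uniform convergence in the resample | A bootstrap law of large numbers, proved by truncation and extended over the cover | Lemma 2.1 |
| Normality of the resampled gradient at $\hat w_n$ | Convergence of variances, verification of Lindeberg's condition, and the Lindeberg–Feller theorem | Lemma 2.1 applied to $G$, and identity (6) |

The last row cannot be settled just by citing the bootstrap central limit theorem for a mean (Bickel & Freedman (1981), Singh (1981)), because the function $s(\cdot,\hat w_n)$ being averaged changes with $n$. One might instead expand both sets of weights about $w^*$ and subtract. That leaves a small factor multiplying $\sqrt n(\hat w_n-w^*)$, which is almost surely unbounded by the law of the iterated logarithm. Without further work, this gives validity only in probability. With (1), the movement of $\hat w_n$ and the scaling by $n^{-1/2}$ are both absorbed into a single parameter tending to $(w^*,0)$.

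We have not seen (1) used in this way, although the computation is a variant of the classical characteristic function proof of the central limit theorem. Characteristic functions also appear in White and Racine's proof of their Theorem 2.6, where the required convergence is referred back to the fixed-distribution case. Kojevnikov (2026) gives conditional versions of the continuity theorem. The ordinary version suffices here because we fix the data at the outset.

The other ideas are known. The proof of Lemma 2.1 adapts to the resample the standard approximation by simple functions used for the strong law of Mourier (1953). More extensive uniform laws for the bootstrap are given by Giné & Zinn (1990) and Spencer & Miller (2022). The consistency argument descends from Wald (1949) and Jennrich (1969), and the expansion of the first-order condition from Cramér (1946). The Taylor expansion of (2) is White and Racine's, and recentering of this kind goes back to Babu (1984); see also Chen & Fang (2019).

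## 4. CONCLUDING REMARKS

One elementary uniform law yields the almost sure bootstrap limit for both tests of input irrelevance, together with their null distributions. The proof does not use the nonsingularity of $B^*$. It also applies to resamples of any nonrandom size $r_n\to\infty$, with $r_n$ replacing $n$ as the number of draws and as the factor in (2).

The identification conditions of the original theorem remain in force. In particular, networks with redundant hidden units generally violate A.4 and A.6 and are not covered.

## MATHEMATICAL APPENDIX

Besides elementary analysis and measure theory, we use three textbook facts.

- *Kolmogorov's strong law.* Averages of iid integrable real random variables converge almost surely to their mean.
- *Lévy's continuity theorem.* If the characteristic functions of random vectors $S_n$ converge pointwise to that of $S$, then $S_n\xrightarrow{d}S$.
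- *Slutsky's theorem.* If $S_n\xrightarrow{d}S$ and $R_n$ tends in probability to a constant $R$, then $h(S_n,R_n)\xrightarrow{d}h(S,R)$ for continuous $h$. Changes on events whose probability tends to zero do not affect the limit.

**Proof of Lemma 2.1:** The inequality is Jensen's, since $E^*\hat\nu_n^*g(\theta)=\hat\nu_ng(\theta)$ for every $\theta$.

Let $c_1=0,c_2,c_3,\dots$ be a dense sequence in the space of continuous functions $K\to\mathbb R^d$, and put

$$
d_J(z)=\min_{j\le J}\|g(z,\cdot)-c_j\|.
$$

These norms are measurable in $z$, being suprema over a countable dense subset of $K$. Since $d_J\downarrow0$ and $d_1$ is integrable, $\nu d_J\to0$.

Partition $\mathcal Z$ into cells $D_{J1},\dots,D_{JJ}$ according to the first index attaining the minimum. For any $Q$, replacing $g(z,\cdot)$ by $c_j$ on each $D_{Jj}$ changes $Qg$ by at most $Qd_J$ in norm. Hence

$$
\|\hat\nu_n^*g-\nu g\|\le\hat\nu_n^*d_J+\nu d_J+\sum_{j\le J}\|c_j\|\,\big|\hat\nu_n^*(D_{Jj})-\nu(D_{Jj})\big|.
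$$

Under $P^*$, the proportion $\hat\nu_n^*(D_{Jj})$ has mean $\hat\nu_n(D_{Jj})$ and variance at most $1/n$. Thus

$$
E^*\|\hat\nu_n^*g-\nu g\|\le\hat\nu_nd_J+\nu d_J+\sum_{j\le J}\|c_j\|\Big(n^{-1/2}+\big|\hat\nu_n(D_{Jj})-\nu(D_{Jj})\big|\Big).
$$

By the strong law, with probability 1 the right side tends to $2\nu d_J$ for every $J$. Now let $J\to\infty$. $\square$

**Proof of Theorem 2.2:** Four functions are regular: $l$ on $W$, the Hessians $\nabla^2l$ and $\nabla^2m$ on $U$, and the function $G$ of (1) on $U\times\{v\in\mathbb R^p:|v|\le1\}$. Fix a data sequence for which the conclusion of Lemma 2.1 holds for all four. From now on only the resamples are random, and we place them on one probability space.

It suffices to show that every subsequence has a further subsequence with the stated limit in distribution. Convergence in mean gives almost sure convergence along a subsequence. We may therefore assume that, $P^*$-almost surely,

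$$
\|Q_ng-\nu g\|\to0 \tag{4}
$$

for all four functions $g$, both when $Q_n=\hat\nu_n$ and when $Q_n=\hat\nu_n^*$. Each limit $\nu g$ is continuous.

*Step 1: The weights.* If $w_n$ minimizes $Q_nl$, then

$$
0\le\lambda(w_n)-\lambda(w^*)\le2\|Q_nl-\nu l\|\to0.
$$

Every limit point of $w_n$ in the compact set $W$ therefore minimizes $\lambda$, so $w_n\to w^*$. Thus $\hat w_n$ and $\hat w_n^*$ both tend to $w^*$. They eventually lie in $U$, where they satisfy the first-order conditions

$$
\hat\nu_ns(\hat w_n)=0,\qquad\hat\nu_n^*s(\hat w_n^*)=0. \tag{5}
$$

*Step 2: The gradient.* Put $S_n=\sqrt n\,\hat\nu_n^*s(\hat w_n)$ and fix $\tau\in\mathbb R^p$. In the identity

$$
e^{\iota a}=1+\iota a-a^2\int_0^1(1-u)e^{\iota ua}\,du,
$$

take $a=\tau^Ts(z,\hat w_n)/\sqrt n$ and average over $\hat\nu_n$. The linear term vanishes by (5). Since the $n$ draws are independent, for all large $n$

$$
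E^*e^{\iota\tau^TS_n}=\left[1-\frac1n\int_0^1(1-u)\,\tau^T\,\hat\nu_nG\big(\hat w_n,u\tau/\sqrt n\big)\,\tau\,du\right]^n. \tag{6}
$$

The point $(\hat w_n,u\tau/\sqrt n)$ tends to $(w^*,0)$ uniformly in $u$, and $\nu G(w^*,0)=B^*$. By (4), the integral tends to $\tau^TB^*\tau/2$, so (6) tends to $\exp(-\tau^TB^*\tau/2)$. Lévy's theorem gives $S_n\xrightarrow{d}S\sim N(0,B^*)$.

*Step 3: The statistics.* Put $\Delta_n=\hat w_n^*-\hat w_n$. When both sets of weights lie in $U$, so does the segment joining them. Taylor's formula along this segment, applied to the second equation in (5) and to (2), gives

$$
0=S_n+A_n\sqrt n\,\Delta_n,\qquad\mathcal B_n(Q_n)=n\,\Delta_n^TM_n\Delta_n,
$$

where $A_n$ and $M_n$ are the symmetric matrices

$$
A_n=\int_0^1\hat\nu_n^*\nabla^2l(\hat w_n+u\Delta_n)\,du,\qquad M_n=\int_0^1(1-u)\,Q_n\nabla^2m(\hat w_n+u\Delta_n)\,du.
$$

The segment shrinks to $w^*$, so (4) gives $A_n\to A^*$ and $M_n\to M^*$, $P^*$-almost surely. By (P3), with $P^*$-probability tending to one, $A_n$ is defined and invertible and

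$$
\mathcal B_n(Q_n)=S_n^TA_n^{-1}M_nA_n^{-1}S_n.
$$

Slutsky's theorem now gives $\mathcal B_n(Q_n)\xrightarrow{d}\xi^TM^*\xi$, where $\xi=A^{*-1}S\sim N(0,C^*)$. The two choices of $Q_n$ give the two assertions. $\square$

**Proof of Corollary 2.3:** Repeat Steps 1–3 under the law of the data, with $(\nu,w^*,\hat\nu_n,\hat w_n)$ in place of $(\hat\nu_n,\hat w_n,\hat\nu_n^*,\hat w_n^*)$. Lemma 2.1 supplies (4) directly. Domination of $|s|^2$ on $U$ permits differentiation of $\lambda$ under the integral, giving $\nu s(w^*)=0$. It also justifies the interchange of integrals in (6). Since $m$ and $\nabla m$ vanish at $w^*$, the resulting version of (2) with $Q=\hat\nu_n$ is exactly $n\,\hat\nu_nm(\hat w_n)$. $\square$

**Proof of Corollary 2.4:** The loss in (3) is regular, and its expectation is uniquely minimized at the interior point $(w_1^*,w_2^*)$. This is (P1). Its Hessian is block diagonal with blocks $\nabla^2l_1$ and $\nabla^2l_2$, and $|s|^2=|\nabla l_1|^2+|\nabla l_2|^2$. Thus A.2, A.3, A.5 and the hypothesis on $\nabla^2m$ give (P2), while A.6 gives (P3). $\square$
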